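# No Weakest Condition Makes Tangent Cones Compositional: From Lebesgue Density Back to Sleekness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contingent cone to a product of closed sets need not be the product of their contingent cones. Sleekness of the factors guarantees this product rule, and so does the weaker tangential Lebesgue-density. We determine, in finite dimension, how far the weakening can go. Among conditions that are imposed on each factor separately and guarantee the rule for any finite number of factors, there is no weakest one. There are exactly $2^{2^{\aleph_0}}$ maximal ones, which we classify, and none is Borel. Their intersection is explicit: the times valid for any finitely many tangent directions at once must have positive lower density. For a fixed number $N$ of factors, lower density $1-1/N$ in each direction suffices, and this constant is optimal. Conversely, if the rule holds at every point of a product, then all factors but at most one are sleek outside a meager subset of their boundary. For arbitrary closed factors with product in $\mathbb R^n$, the rule fails only on a set of zero $(n-1)$-dimensional Hausdorff measure, and this bound is sharp.

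## I. Introduction

Forward invariance of a closed set is usually certified by checking that the admissible velocities lie in its contingent cone [2]. In a network, the safe set is often a product $K=\prod_{i=1}^N K_i$, and one would like to run this check on each factor. The geometric identity behind the reduction is the *product rule*

$$T_K(x)=\prod_{i=1}^N T_{K_i}(x_i). \tag{1}$$

The inclusion "$\subseteq$" always holds. The reverse inclusion can fail, because the factors may realize their tangent directions at different times.

Several sufficient conditions are known. The rule holds for sleek factors [3, Prop. 6.41] and, more generally, for derivable ones [4, Ch. 4]. It is enough that all factors but one be derivable; see Gfrerer and Ye [5, Prop. 1] and, for a recent use in control invariance, Georgiou et al. [6, Lemma 4]. In their study of compositional invariance, Cherkaoui Dekkaki et al. [1] attach a set of *valid times* to each tangent direction. They prove (1) when these sets have density one at the origin, a property they call tangential Lebesgue-density, and show that it is strictly weaker than sleekness.

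These results leave open where the weakening ends. Is there a weakest condition on the factors under which (1) holds? And how much of sleekness does the rule itself force? We are not aware of earlier work on either question.

Our main result, Theorem IV.4, answers the first question for conditions that apply to each factor separately and to any finite number of factors. No weakest condition exists. The maximal ones correspond bijectively to the minimal sets of the shift on the free ultrafilters of $\mathbb N$, and none of them is Borel. Hence every Borel sufficient condition of this kind can be strictly weakened. The sets that satisfy all the maximal conditions are described by an elementary property, *tangential syndeticity*, which is strictly weaker than derivability. For a fixed number of factors, Theorem III.2 gives the exact density needed. It also implies that tangential Lebesgue-density coincides with derivability.

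Theorem V.1 answers the second question. If (1) holds on all of $K$, then every factor, with at most one exception, is sleek at Baire-generic points of its boundary. In measure the situation is the opposite: by Theorem V.3, the rule holds $\mathcal H^{n-1}$-almost everywhere for arbitrary closed factors.

Some of the tools are borrowed. Theorem III.2 refines the union bound of [1]. Blow-ups along ultrafilters are standard in metric geometry [7]. The relation between minimal sets and sets with bounded gaps is classical [8], as is the number of minimal sets [9]. Generic regularity in the presence of directional derivatives goes back to Baire (see also [10]); Theorem V.1 assumes only the product rule. The first step of Theorem V.3 is the classical argument of Kolmogorov, Verchenko and Roger [11, Ch. IX].

Section II fixes the framework. Section III proves the density threshold, and Section IV classifies the maximal conditions. Section V treats the rule on the whole product set. Section VI draws the consequences for networks, and Section VII gives an example.

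**Notation.** We write $\mathbb N=\{0,1,\dots\}$ and $I=\{1,\dots,N\}$. The norm is Euclidean, $d_K(z)=d(z,K)$ is the distance to $K$, and $\operatorname{cl}$ denotes closure. Lebesgue measure on $\mathbb R$ is $\lambda$. Hausdorff measure is $\mathcal H^s$ in dimension $s$ and $\mathcal H^\varphi$ for a gauge $\varphi$. For $n=\sum_i n_i$ with $n_i\ge1$, the map $\pi_i:\mathbb R^n\to\mathbb R^{n_i}$ is the $i$-th projection. The lower density of a measurable set $S\subseteq\mathbb R_{>0}$ is
$$\underline{\operatorname{dens}}(S):=\liminf_{r\to0^+}\frac{\lambda(S\cap(0,r))}{r}.$$

## II. Preliminaries

### A. Interconnected subsystems

We use the model of [1] on the whole state space. Subsystem $i\in I$ is
$$\dot x_i\in f_i(x_i,w_i^1,w_i^2),\qquad y_i=h_i(x_i),$$
where $f_i$ has nonempty compact values and $h_i$ is continuous. The external input $w_i^1$ ranges over a nonempty compact set $\mathcal W_i^1$. The interconnection imposes $w_i^2=(h_j(x_j))_{j\in\mathcal N(i)}$, where $\mathcal N(i)\subseteq I\setminus\{i\}$. We denote the resulting dynamics by $F(x,w^1)$ and set $\mathcal W^1:=\prod_i\mathcal W_i^1$.

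Given nonempty closed sets $K_i\subseteq\mathbb R^{n_i}$ with product $K$, let $\mathcal W_i^2:=\prod_{j\in\mathcal N(i)}h_j(K_j)$. The global and local tangency conditions are:

- **(G)** $F(x,\mathcal W^1)\subseteq T_K(x)$ for all $x\in K$.
- **(L)** $f_i(x_i,\mathcal W_i^1,\mathcal W_i^2)\subseteq T_{K_i}(x_i)$ for all $i\in I$ and $x_i\in K_i$.

### B. Tangent cones and valid times

A *pointed set* is a pair $\kappa=(K,x)$, where $K$ is a closed subset of some $\mathbb R^n$ and $x\in K$. Its contingent cone $T_\kappa=T_K(x)$ consists of all limits of $(x^k-x)/t^k$ with $x^k\in K$ and $t^k\to0^+$. Put
$$q_\kappa(t,v):=\frac{d_K(x+tv)}{t},\qquad t>0 .$$
This is the distance from $v$ to $(K-x)/t$. Therefore, for $c>0$,

$$|q_\kappa(t,v)-q_\kappa(t,w)|\le\|v-w\|,\qquad q_\kappa(t,cv)=c\,q_\kappa(ct,v), \tag{2}$$

and, by compactness of closed balls,

$$\liminf_{t\to0^+}q_\kappa(t,v)=d(v,T_\kappa). \tag{3}$$

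The valid time set of [1] is $S_\kappa(v,\varepsilon):=\{t>0: q_\kappa(t,v)<\varepsilon\}$. For a finite set $V$ of directions, we write $S_\kappa(V,\varepsilon):=\bigcap_{v\in V}S_\kappa(v,\varepsilon)$.

**Definition II.1.** The pointed set $\kappa=(K,x)$ is

- *sleek* if $d(v,T_K(z))\to0$ as $z\to x$ in $K$, for all $v\in T_\kappa$;
- *derivable* if $q_\kappa(t,v)\to0$ as $t\to0^+$, for all $v\in T_\kappa$;
- *tangentially Lebesgue-dense* if $\underline{\operatorname{dens}}\,S_\kappa(v,\varepsilon)=1$ for all $v\in T_\kappa$ and $\varepsilon>0$.

We say that a list $\kappa_i=(K_i,x_i)$, $i\in I$, *obeys the product rule* if (1) holds at $x=(x_i)_{i\in I}$.

**Lemma II.2.**

(a) A list obeys the product rule if and only if $\bigcap_iS_{\kappa_i}(v_i,\varepsilon)$ contains arbitrarily small times, for all $v_i\in T_{\kappa_i}$ and $\varepsilon>0$. In particular, the rule passes to sublists and is preserved when derivable factors are appended.

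(b) For every finite $V\subseteq T_\kappa$ and $\varepsilon>0$, there is a finite $V'\subseteq T_\kappa$ such that
$$t\in S_\kappa(V',\varepsilon/2)\ \Longrightarrow\ [t,2t]\subseteq S_\kappa(V,\varepsilon).$$

*Proof.* Part (a) follows from (3) and the identity $q_{(K,x)}(t,v)^2=\sum_iq_{\kappa_i}(t,v_i)^2$.

For (b), choose a finite $\Lambda\subseteq[1,2]$ such that each $c\in[1,2]$ has some $c'\in\Lambda$ with $|c-c'|\,\|v\|<\varepsilon/2$ for all $v\in V$. Let $V':=\{c'v:c'\in\Lambda,\ v\in V\}$. If $t\in S_\kappa(V',\varepsilon/2)$, then (2) gives
$$q_\kappa(ct,v)\le q_\kappa(t,cv)\le q_\kappa(t,c'v)+\varepsilon/2<\varepsilon. \qquad\blacksquare$$

## III. Cartesian Products and Density of Valid Times

We first fix the number of factors and ask how much density is needed.

**Definition III.1 (Tangential density).** The *tangential density* of $\kappa$ is
$$\theta(\kappa):=\inf\{\underline{\operatorname{dens}}\,S_\kappa(v,\varepsilon): v\in T_\kappa,\ \varepsilon>0\}\in[0,1].$$

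Tangential Lebesgue-density is the case $\theta(\kappa)=1$. The next result allows the factors a total deficit of one.

**Theorem III.2.** The list $\kappa_1,\dots,\kappa_N$ obeys the product rule whenever

$$\sum_{i\in I}\bigl(1-\theta(\kappa_i)\bigr)\le1. \tag{4}$$

Conversely, if $\vartheta_i\in[0,1]$ and $\sum_i(1-\vartheta_i)>1$, then there are pointed subsets $\kappa_i$ of $\mathbb R$ with $\theta(\kappa_i)\ge\vartheta_i$ that violate the rule.

*Proof.* **Step 1: Sufficiency.** Suppose that the rule fails. By Lemma II.2(a), there are $v_i\in T_{\kappa_i}$ and $\varepsilon,r_0>0$ such that the sets
$$B_i:=\{t>0:q_{\kappa_i}(t,v_i)\ge2\varepsilon\}$$
cover $(0,r_0)$. They are closed in $\mathbb R_{>0}$, and by (3) none contains an interval $(0,\rho)$. Since $(0,\rho)$ is connected, there are arbitrarily small times $r$ that belong to two of the sets $B_i$.

Choose $c\in(0,1)$ with $(1-c)\|v_i\|\le\varepsilon$ for all $i$. If $r\in B_i$ and $t\in(cr,r)$, then
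$$d_{K_i}(x_i+tv_i)\ge2\varepsilon r-(r-t)\|v_i\|\ge\varepsilon t .$$
For the times $r$ found above, the complements of the sets $S_{\kappa_i}(v_i,\varepsilon)$ therefore cover $(0,r)$, and they cover $(cr,r)$ twice. Thus
$$\sum_{i\in I}\frac{\lambda\bigl((0,r)\setminus S_{\kappa_i}(v_i,\varepsilon)\bigr)}{r}\ge2-c .$$
Taking upper limits gives $\sum_i(1-\theta(\kappa_i))\ge2-c>1$, so (4) fails.

**Step 2: Sharpness.** Choose $b_i$ with $\sum_ib_i>1$, where $0<b_i<1-\vartheta_i$ if $\vartheta_i<1$, and $b_i=0$ otherwise. Cover $\mathbb R/\mathbb Z$ by open arcs $J_i$ of lengths $b_i$. For $m>0$, let
$$K_i:=\{0\}\cup\{t>0:\ (m\log t\bmod1)\notin J_i\},\qquad \kappa_i:=(K_i,0).$$
These sets are closed, and $T_{\kappa_i}=\mathbb R_{\ge0}$. If $b_i=0$, then $\theta(\kappa_i)=1$.

For $v>0$, the set $\{t>0:tv\in K_i\}$ is contained in every $S_{\kappa_i}(v,\varepsilon)$. It occupies a proportion $1-b_i$ of each interval $(e^{-1/m}r,r)$ for the measure $dt/t$, hence a proportion at least $e^{-1/m}(1-b_i)$ for $\lambda$. Summing over consecutive intervals gives $\theta(\kappa_i)\ge e^{-1/m}(1-b_i)$. So $\theta(\kappa_i)\ge\vartheta_i$ for all $i$ when $m$ is large.

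If $(1,\dots,1)$ were tangent to the product at $0$, there would be positive $t_i\in K_i$ with all ratios $t_i/t_j$ arbitrarily close to one. By the Lebesgue number lemma, all the points $m\log t_i \bmod 1$ would then lie in a single arc $J_j$. This contradicts $t_j\in K_j$. $\blacksquare$

In particular, $\theta(\kappa_i)\ge1-1/N$ suffices, and no smaller constant does. The criterion of [5], [6] is the case of (4) in which all terms but one vanish.

**Proposition III.3.** For a pointed set $\kappa$, the following are equivalent:

(a) $\kappa$ is derivable;

(b) $\kappa$ is tangentially Lebesgue-dense;

(c) the pair $\kappa,\kappa'$ obeys the product rule for every pointed set $\kappa'$.

*Proof.* Clearly (a) implies (b), and (b) implies (c) by Theorem III.2. Suppose that (a) fails. Then $q_\kappa(t^k,v)\ge\varepsilon$ for some $v\in T_\kappa$, $\varepsilon>0$ and $t^k\to0^+$. Let $K':=\{0\}\cup\{t^k:k\in\mathbb N\}$, so that $1\in T_{K'}(0)$. If $(v,1)$ were tangent to $K\times K'$ at $(x,0)$, there would be $s^j\to0^+$ and indices $k_j$ with $q_\kappa(s^j,v)\to0$ and $t^{k_j}/s^j\to1$. By (2), $q_\kappa(t^{k_j},v)\to0$, a contradiction. $\blacksquare$

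## IV. Maximal Conditions for the Product Rule

By Proposition III.3, the condition of [1] is optimal if the other factor is arbitrary. We now let all factors satisfy the same condition, as they do in [1].

**Definition IV.1 (Compositional condition).** A *condition* is a class $\mathcal C$ of pointed sets. It is *compositional* if every finite list of its members, with repetitions allowed, obeys the product rule. It is *maximal* if it is compositional and no strictly larger condition is.

Larger classes are weaker hypotheses, and repetitions correspond to identical subsystems. The pointed sets in $\mathbb R^n$ form a Polish space under convergence of $x$ and locally uniform convergence of $d_K$. We call a condition Borel, analytic or coanalytic if it is so in each dimension.

**Definition IV.2 (Tangential syndeticity).** The pointed set $\kappa$ is *tangentially syndetic* if $\underline{\operatorname{dens}}\,S_\kappa(V,\varepsilon)>0$ for every finite $V\subseteq T_\kappa$ and every $\varepsilon>0$.

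Here the density may be arbitrarily small and may depend on $V$ and $\varepsilon$. In return, the times must be valid for several directions at once.

### A. Ultrafilters of dyadic times

We recall some standard facts [8]. Let $\mathbb N^*$ be the compact Hausdorff space of free ultrafilters on $\mathbb N$. The sets $A^*:=\{p\in\mathbb N^*:A\in p\}$, $A\subseteq\mathbb N$, are its clopen subsets. They separate disjoint closed sets, and $A^*\neq\emptyset$ exactly when $A$ is infinite.

For $m\in\mathbb Z$, put $A-m:=\{k\in\mathbb N:k+m\in A\}$. The shift $\sigma p:=\{A:A-1\in p\}$ is a homeomorphism of $\mathbb N^*$, with $\sigma^{-m}(A^*)=(A-m)^*$. A set $M$ is *invariant* if $\sigma M=M$. A *minimal set* is a nonempty closed invariant set that contains no smaller one. Every nonempty closed invariant set contains a minimal set, and it contains every minimal set that it meets. Forward orbits in a minimal set are dense in it.

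The largest invariant subset of $B^*$ is the closed set
$$\operatorname{Inv}(B):=\bigcap_{m\in\mathbb Z}(B-m)^* .$$
By compactness, it is nonempty exactly when $B$ contains arbitrarily long intervals. Applying this to $B=\mathbb N\setminus A$ gives

$$A\text{ is infinite with bounded gaps}\iff A^*\text{ meets every minimal set}. \tag{5}$$

For a pointed set $\kappa$, define
$$D_\kappa(V,\varepsilon):=\{k\in\mathbb N:2^{-k}\in S_\kappa(V,\varepsilon)\},\qquad Z(\kappa):=\bigcap_{V,\varepsilon}D_\kappa(V,\varepsilon)^*,$$
where $V$ runs over the finite subsets of $T_\kappa$ and $\varepsilon>0$. We call $\kappa$ *$p$-derivable* if $p\in Z(\kappa)$. This means that $q_\kappa(2^{-k},v)\to0$ along $p$ for every $v\in T_\kappa$.

By (2), $D_\kappa(V,\varepsilon)-1=D_\kappa(V/2,\varepsilon/2)$. Since $T_\kappa$ is a cone, the closed set $Z(\kappa)$ is invariant. For a minimal set $M$, let
$$\mathcal C_M:=\{\kappa: M\subseteq Z(\kappa)\}.$$
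For each $p\in M$, this is the class of all $p$-derivable pointed sets.

The following planar sets will distinguish these classes. Fix a smooth $\beta:\mathbb R\to[0,1]$ that is supported in $(0.9,1.1)$ and equals one on $[0.95,1.05]$. For $B\subseteq\mathbb N$, let
$$H_B:=\Bigl\{(s,y)\in\mathbb R^2:\ y\ge\sum_{j\in\mathbb N\setminus B}2^{-j}\beta(2^js)\Bigr\},\qquad \eta_B:=(H_B,0).$$
The bumps have disjoint supports. Thus $H_B$ is the epigraph of a Lipschitz function that is smooth away from $0$.

**Lemma IV.3.** For every $B\subseteq\mathbb N$, one has $Z(\eta_B)=\operatorname{Inv}(B)$. Hence $\eta_B\in\mathcal C_M$ if and only if $M\subseteq B^*$.

*Proof.* The set $H_B$ lies in the closed upper half-plane. Let $v=(a,b)$ with $b\ge0$. If $a\le0$, then $tv\in H_B$ for all $t>0$. If $a>0$, this holds whenever $ta=\frac32\,2^{-k}$. So $T_{\eta_B}$ is the closed upper half-plane.

At most one integer $m$ satisfies $\beta(2^ma)\ne0$. If there is none, then $D_{\eta_B}(v,\varepsilon)=\mathbb N$. Otherwise $2^{-k}v\in H_B$ whenever $k+m\in B$, so $D_{\eta_B}(v,\varepsilon)\supseteq B-m$. This proves $\operatorname{Inv}(B)\subseteq Z(\eta_B)$.

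Conversely, fix $m\in\mathbb Z$ and take $v=(2^{-m},0)$. If $j=k+m\in\mathbb N\setminus B$, then the point $2^{-k}v=(2^{-j},0)$ is at distance at least $2^{-j}/20$ from $H_B$. Hence $D_{\eta_B}(v,2^{-m}/20)$ is contained in $B-m$ up to a finite set, and $Z(\eta_B)\subseteq(B-m)^*$. $\blacksquare$

### B. Classification

We can now state the main result.

**Theorem IV.4.**

(a) A condition is compositional if and only if there is one $p\in\mathbb N^*$ for which all its members are $p$-derivable.

(b) The map $M\mapsto\mathcal C_M$ is a bijection from the minimal sets onto the maximal conditions. Every compositional condition is contained in a maximal one.

(c) There are exactly $2^{2^{\aleph_0}}$ maximal conditions. None is analytic or coanalytic, and in particular none is Borel.

(d) A pointed set belongs to every maximal condition if and only if it is tangentially syndetic.

*Proof.* We prove the four statements in order.

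**Step 1: Proof of (a).** Let $\kappa_1,\dots,\kappa_N$ be $p$-derivable, and let $v_i\in T_{\kappa_i}$. The set $\bigcap_iD_{\kappa_i}(v_i,\varepsilon)$ belongs to $p$, so it is infinite. The product rule follows from Lemma II.2(a).

Conversely, let $\mathcal C$ be compositional. Take $\kappa_1,\dots,\kappa_\ell\in\mathcal C$, finite sets $V_j\subseteq T_{\kappa_j}$ and $\varepsilon>0$. Let $V_j'$ be given by Lemma II.2(b). Form the list that contains one copy of $\kappa_j$ for each direction in $V_j'$. This list obeys the product rule, so $\bigcap_jS_{\kappa_j}(V_j',\varepsilon/2)$ contains arbitrarily small times $t$.

For each such $t$, the interval $[t,2t]$ lies in $\bigcap_jS_{\kappa_j}(V_j,\varepsilon)$ and contains a power of two. Hence $\bigcap_jD_{\kappa_j}(V_j,\varepsilon)$ is infinite. Compactness of $\mathbb N^*$ now gives $\bigcap_{\kappa\in\mathcal C}Z(\kappa)\ne\emptyset$.

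**Step 2: Proof of (b).** Each $\mathcal C_M$ is compositional by (a). If $\mathcal C$ is compositional, then the nonempty closed invariant set $\bigcap_{\kappa\in\mathcal C}Z(\kappa)$ contains a minimal set $M$, and $\mathcal C\subseteq\mathcal C_M$.

It remains to show that the classes $\mathcal C_M$ are pairwise incomparable. Distinct minimal sets $M$ and $M'$ are disjoint, so some $B^*$ contains $M$ and misses $M'$. By Lemma IV.3, $\eta_B\in\mathcal C_M\setminus\mathcal C_{M'}$.

**Step 3: Proof of (c).** For $A\subseteq\mathbb N$, let $B(A):=\{k:\lfloor\sqrt k\rfloor\in A\}$. For a minimal set $M$, define
$$\mathcal U_M:=\{A\subseteq\mathbb N:\eta_{B(A)}\in\mathcal C_M\}=\{A:M\subseteq B(A)^*\}.$$
We claim that $\mathcal U_M$ is a free ultrafilter.

Let $Q:=\{j^2-1:j\ge1\}$. If some $p\in M$ belonged to $Q^*$, its forward orbit would return to $Q^*$. Then $Q\cap(Q-m)\in p$ for some $m\ge1$, which is impossible because this set is finite. Thus $M\cap Q^*=\emptyset$.

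The sets $B(A)$ and $B(A)-1$ agree outside $Q$. It follows that the closed set $M\cap B(A)^*$ is invariant, so it is empty or equal to $M$. Consequently $\mathcal U_M=\{A:B(A)\in p\}$ for any $p\in M$. This is the image of $p$ under the finite-to-one map $k\mapsto\lfloor\sqrt k\rfloor$, which proves the claim.

The map $A\mapsto\eta_{B(A)}$ is continuous on $\{0,1\}^{\mathbb N}$. Indeed, if $B$ and $B'$ agree below $k$, then $H_B$ and $H_{B'}$ are at Hausdorff distance at most $2^{-k}$. If $\mathcal C_M$ were analytic or coanalytic, then $\mathcal U_M$ would be too, and it would be measurable for fair coin tossing. By Sierpiński's argument [12], no free ultrafilter is measurable: complementation would give it measure $1/2$, against the zero-one law.

To count the classes, let $\mathcal U$ be any free ultrafilter. The closed invariant sets $\operatorname{Inv}(B(A))$, $A\in\mathcal U$, are nonempty, and their family is stable under finite intersections. Their intersection therefore contains a minimal set $M$. Then $\mathcal U\subseteq\mathcal U_M$, so $\mathcal U=\mathcal U_M$. There are $2^{2^{\aleph_0}}$ free ultrafilters [8], hence at least that many maximal conditions. There cannot be more, since there are only $2^{\aleph_0}$ pointed sets.

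**Step 4: Proof of (d).** The closed sets $D_\kappa(V,\varepsilon)^*$ form a downward directed family. By compactness, $Z(\kappa)$ meets a minimal set $M$ if and only if each of them does, and in that case $M\subseteq Z(\kappa)$. By (5), $\kappa$ belongs to every $\mathcal C_M$ if and only if

$$\text{every }D_\kappa(V,\varepsilon)\text{ is infinite with bounded gaps}. \tag{6}$$

Fix $V$ and $\varepsilon$, and let $V'$ be given by Lemma II.2(b).

Suppose that $\kappa$ is tangentially syndetic, and choose $0<a<\underline{\operatorname{dens}}\,S_\kappa(V',\varepsilon/2)$. For every small $r$, the set $S_\kappa(V',\varepsilon/2)$ meets $(ar,r)$. Hence $S_\kappa(V,\varepsilon)$ contains a power of two in $(ar,2r)$. This gives (6).

Conversely, assume (6). There is $\ell$ such that, for every small $r$, some $k\in D_\kappa(V',\varepsilon/2)$ satisfies $2^{-\ell}r\le2^{1-k}\le r$. Then $[2^{-k},2^{1-k}]\subseteq S_\kappa(V,\varepsilon)\cap(0,r]$. Hence $\underline{\operatorname{dens}}\,S_\kappa(V,\varepsilon)\ge2^{-\ell-1}$. $\blacksquare$

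Parts (b) and (d) give a criterion whose statement involves no ultrafilter.

**Corollary IV.5.** Every finite list of tangentially syndetic pointed sets obeys the product rule. Moreover, $\kappa$ is tangentially syndetic if and only if $\mathcal C\cup\{\kappa\}$ is compositional for every compositional $\mathcal C$.

**Example 1.** Let $B$ be the set of nonsquares. Every finite intersection of sets $B-m$ is infinite with bounded gaps. By the proof of Lemma IV.3, $\eta_B$ satisfies (6), so it is tangentially syndetic. On the other hand, $q_{\eta_B}(2^{-j^2},(1,0))\ge1/20$ for all $j$. Thus $\eta_B$ is neither derivable nor tangentially Lebesgue-dense. Corollary IV.5 applies to all its powers, whereas the criteria of [1], [5], [6] do not apply even to its square.

**Example 2.** Let $A$ be the set of even integers. By Lemma IV.3, the sets $Z(\eta_{B(A)})$ and $Z(\eta_{B(\mathbb N\setminus A)})$ are nonempty and disjoint. Either of these two pointed sets can therefore be added to the class of derivable sets without losing compositionality, but not both.

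**Remark IV.6.** The hypothesis of [1] is imposed at every boundary point. Accordingly, one may consider classes of closed sets whose finite products satisfy (1) everywhere. The maximal such classes are $\{K:(K,x)\in\mathcal C_M\text{ for all }x\in K\}$, again one for each minimal set $M$. The proof is the same, because $H_B$ is derivable at every point other than the origin.

## V. The Product Rule on the Whole Product Set

At a single point, the product rule is compatible with very irregular factors. Requiring it at every point brings sleekness back.

**Theorem V.1.** Let $K_1,\dots,K_N$ be nonempty closed sets such that (1) holds at every point of their product. Then, for all indices $i$ but at most one, the points at which $K_i$ is not sleek form a meager subset of $\partial K_i$.

*Proof.* Suppose that the non-sleek points of $K_1$ and of $K_2$ are both nonmeager in the respective boundaries. By Lemma II.2(a), it suffices to find a point of $K_1\times K_2$ at which the rule fails.

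**Step 1: An unstable direction.** Let $L$ be either of the two sets. For $v$ with rational coordinates and rational $\varepsilon>0$, put
$$P:=\{z\in\partial L:d(v,T_L(z))<\varepsilon\},\qquad R:=\{z\in\partial L:d(v,T_L(z))>3\varepsilon\}.$$
If $L$ is not sleek at $x$, there are $u\in T_L(x)$, a rational $\varepsilon>0$ and points $z^k\to x$ in $L$ with $d(u,T_L(z^k))>4\varepsilon$. These points lie in $\partial L$. For rational $v$ with $\|v-u\|<\varepsilon$, we obtain $x\in P\cap\operatorname{cl}R$.

There are countably many pairs $(v,\varepsilon)$. For one of them, $P\cap\operatorname{cl}R$ is therefore dense in a nonempty, bounded, relatively open set $U\subseteq\partial L$. Fix this pair. Both $P$ and $R$ are dense in $U$.

**Step 2: Excluding a prescribed range of times.** Write $q_z(t):=q_{(L,z)}(t,v)$, which is jointly continuous in $z$ and $t>0$. Call $(O,z,r)$ a *stage* if $O\subseteq U$ is relatively open, $z\in O$, $r>0$, and $q_z>3\varepsilon$ on $(0,r]$. By (3) and the density of $R$, every nonempty relatively open $O\subseteq U$ carries stages with arbitrarily small $r$.

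Let $(O,z,r)$ be a stage, and let $0<s<r$. The set
$$\{y\in O:q_y>3\varepsilon\text{ on }[s,r]\}$$
is relatively open and contains $z$. It therefore contains a point $y_0\in P$, and $q_{y_0}(\tau)<\varepsilon$ for some $\tau\in(0,s)$. A small neighborhood $O'$ of $y_0$ then carries a stage $(O',z',r')$ with $\operatorname{cl}O'\subseteq O$ and $r'<s/2$, such that

$$q_y>3\varepsilon\ \text{ on }[s,r]\quad\text{and}\quad q_y(\tau)<\varepsilon\qquad\text{for all }y\in\operatorname{cl}O'. \tag{7}$$

**Step 3: Alternating between the factors.** Let $(v_i,\varepsilon_i)$ be the pair chosen for $K_i$. We construct stages $(O_k,z_k,r_k)$, for $K_1$ when $k$ is odd and for $K_2$ when $k$ is even. Start with any two stages such that $r_2<r_1$. Given stages $k$ and $k+1$, apply Step 2 to stage $k$ with $s=r_{k+1}$, and call the result stage $k+2$. Then $r_k$ decreases to $0$.

By compactness, we can choose
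$$x_1\in\bigcap_{k\text{ odd}}\operatorname{cl}O_k,\qquad x_2\in\bigcap_{k\text{ even}}\operatorname{cl}O_k .$$
The second inequality in (7) holds at $x_i$ for arbitrarily small $\tau$. By (3), there is $u_i\in T_{K_i}(x_i)$ with $\|u_i-v_i\|\le\varepsilon_i$.

Every $t\in(0,r_1]$ lies in some $[r_{k+1},r_k]$. For the factor $i$ that corresponds to $k$, the first inequality in (7) and (2) give $q_{(K_i,x_i)}(t,u_i)>2\varepsilon_i$. Hence $(u_1,u_2)\notin T_{K_1\times K_2}(x_1,x_2)$. $\blacksquare$

**Remark V.2.** Taking $K_1=K_2$ shows that a set satisfying *any* compositional condition at all of its points is sleek on a dense $G_\delta$ subset of its boundary.

A Cantor set in $\mathbb R$ is nowhere sleek, since each of its points is a limit of both left and right endpoints of gaps. So every product of two such sets violates (1) somewhere.

The exceptional factor in Theorem V.1 is needed, by Proposition III.3. Also, "meager" cannot be replaced by "null". Every meager $F_\sigma$ subset of an interval, including one of full measure, is the discontinuity set of a derivative $g'$ [13]. At interior points of the interval, the epigraph of $g$ is derivable along the graph, and it is sleek there only where $g'$ is continuous.

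Although failures are unavoidable for such irregular factors, they are always rare.

**Theorem V.3.** Let $N\ge2$, let $K_i\subseteq\mathbb R^{n_i}$ be arbitrary closed sets, and let $E\subseteq\mathbb R^n$ be the set of points of their product at which (1) fails. Then $\mathcal H^{n-1}(E)=0$.

Conversely, for any dimensions $n_i\ge1$ and any gauge $\varphi$ with $\varphi(r)/r^{n-1}\to\infty$ as $r\to0^+$, there are closed sets $K_i\subseteq\mathbb R^{n_i}$ for which $\mathcal H^\varphi(E)>0$.

*Proof.* **Step 1: Covering by hypersurfaces.** If $x\in E$, then $T_K(x)\ne\mathbb R^n$. By (3), there are an integer $m\ge1$ and a vector $u$, in a fixed countable dense subset of the unit sphere, such that
$$d_K(x+tu)\ge t/m\qquad\text{for all }t\in(0,1/m).$$
Let $x,y\in K$ both have this property, with $0<\|x-y\|<1/m$, and put $e=(y-x)/\|y-x\|$. Taking $t=\|x-y\|$ at $x$ and at $y$ gives $\|u\pm e\|\ge1/m$. Hence $|\langle u,e\rangle|\le1-1/(2m^2)$.

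The points with this property thus lie locally on a Lipschitz graph over $u^\perp$. Each Lipschitz graph is covered, up to an $\mathcal H^{n-1}$-null set, by countably many $C^1$ hypersurfaces [14, 3.2.29]. The same is therefore true of $E$.

**Step 2: Two null projections.** Let $Y_i$ be the set of points of $K_i$ that are not Lebesgue density points of $K_i$. It is null in $\mathbb R^{n_i}$. At a density point, $d_{K_i}(x_i+tv)=o(t)$ for every $v$, so $K_i$ is derivable there. By Lemma II.2(a), each $x\in E$ satisfies $x_i\in Y_i$ for at least two indices.

Let $\Gamma$ be a $C^1$ hypersurface. The map $\pi_i|_\Gamma$ is a submersion at $x$ unless the normal to $\Gamma$ at $x$ lies in the $i$-th coordinate block. This happens for at most one index. Let $\Gamma_i$ be the open part of $\Gamma$ on which $\pi_i|_\Gamma$ is a submersion. Then
$$E\cap\Gamma\subseteq\bigcup_{i\in I}\bigl(\Gamma_i\cap\pi_i^{-1}(Y_i)\bigr).$$
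Preimages of null sets under submersions are null, by Fubini's theorem in local coordinates. Hence $\mathcal H^{n-1}(E\cap\Gamma)=0$, and Step 1 gives $\mathcal H^{n-1}(E)=0$.

**Step 3: Sharpness.** Choose integers $0=a_0<a_1<\cdots$ with $a_{j+1}\ge a_j+3$, growing so fast that

$$\varphi(r)\ge4^jr^{n-1}\qquad\text{for }0<r\le2^{-a_j},\ j\ge1. \tag{8}$$

Let $\Delta_j:=\{a_j+1,\dots,a_{j+1}-2\}$. Let $C_1$ consist of the sums $\sum_k\delta_k2^{-k}$, $\delta_k\in\{0,1\}$, whose nonzero digits lie in the blocks $\Delta_j$ with $j$ odd. Define $C_2$ in the same way with $j$ even. Both sets are compact and have no isolated point. So each of their contingent cones contains $1$ or $-1$.

If the first differing digit of two points of $C_i$ lies in $\Delta_j$, their distance belongs to $[3\cdot2^{-a_{j+1}},\,2^{-a_j}]$. A nonzero distance in $C_1$ and a nonzero distance in $C_2$ therefore differ by a factor of at least $3$. Hence no vector $(\pm1,\pm1)$ is tangent to $C_1\times C_2$ at any point. Take $K_i=C_i\times\mathbb R^{n_i-1}$ for $i=1,2$, and $K_i=\mathbb R^{n_i}$ for $i\ge3$. Then $E=K$.

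Let $\mu$ be the measure on $C_1\times C_2$ for which the allowed digits are independent and fair. If $a_j\le k<a_{j+1}$, at most $2j+2$ of the first $k$ digits lie in no block. So the image of $\mu$ under addition gives mass at most $4^{j+1}2^{-k}$ to each dyadic interval of length $2^{-k}$.

Multiply $\mu$ by Lebesgue measure on the other $n-2$ coordinates. A set of diameter $r\in(2^{-k-1},2^{-k}]$ then has mass at most $c\,4^jr^{n-1}$, where $c$ depends only on $n$. By (8), this is at most $c\,\varphi(r)$ for small $r$. The mass distribution principle gives $\mathcal H^\varphi(E)>0$. $\blacksquare$

## VI. Compositional Invariance

We now identify the role of the product rule in the network problem of Section II-A.

**Proposition VI.1.** Fix nonempty closed sets $K_i$, $i\in I$.

(a) Conditions (G) and (L) are equivalent for every network whose maps $f_i$ are upper semicontinuous with convex values if and only if (1) holds at every point of $K$.

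(b) If each $f_i$ is lower semicontinuous in $x_i$, then (G) and (L) are equivalent, with no further assumption on the sets.

*Proof.* **Step 1: (G) always implies (L).** This is the projection argument of [1]. Since $i\notin\mathcal N(i)$, every pair $(x_i,w_i^2)\in K_i\times\mathcal W_i^2$ is produced by some $x\in K$. It remains to apply $\pi_i$ to (G) at $x$.

**Step 2: Proof of (a).** Condition (L) gives $F(x,\mathcal W^1)\subseteq\prod_iT_{K_i}(x_i)$, so (1) yields (G). Conversely, suppose that $v\in\prod_iT_{K_i}(\bar x_i)\setminus T_K(\bar x)$. Let $f_i$ be independent of the inputs, equal to the segment $[0,v_i]$ at $\bar x_i$ and to $\{0\}$ elsewhere. These maps are upper semicontinuous with convex values. They satisfy (L) and violate (G).

**Step 3: Proof of (b).** Assume (L), and let $v\in F(x,w^1)$ with $x\in K$ and $w^1\in\mathcal W^1$. Keeping the inputs fixed, lower semicontinuity gives $d(v_i,T_{K_i}(z))\to0$ as $z\to x_i$ in $K_i$. For a closed set, the vectors with this property are exactly the Clarke tangent vectors [3, Thm. 6.26]. Hence $d_{K_i}(x_i+tv_i)=o(t)$ for each $i$, and $v\in T_K(x)$. $\blacksquare$

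**Remark VI.2.** Suppose that the $f_i$ and $h_i$ are Lipschitz and the $K_i$ are compact. The invariance theorem [2, Thm. 5.3.4], applied as in [1], then identifies (G) and (L) with global and local robust forward invariance. By part (b), the density hypothesis can be dropped from the invariance result of [1] in this setting. The geometry of Sections III–V matters for discontinuous dynamics, where (G) and (L) are tangency conditions and need not characterize invariance.

Continuity of the outputs alone does not give this identification. With $f_i=\{w_i^2\}$, $h_i(x_i)=\sqrt{|x_i|}$ and $K_i=\{0\}$, a loop of two subsystems satisfies (G) and (L) but has the solution $x_1=x_2=t^2/4$. Examples of this type are known from assume-guarantee reasoning [15].

## VII. Illustrative Example

The dependence on the number of factors already appears for invariant sets of linear systems. Identify $\mathbb R^2$ with $\mathbb C$, and consider $N$ copies of the stable focus $\dot z=-(1+2\pi\mathrm i)z$. In coordinates $z=\rho e^{2\pi\mathrm i\phi}$, the quantity $\phi-\log\rho$ is constant along trajectories. For $b\in(0,1)$, the spiral band
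$$K_b:=\{0\}\cup\bigl\{\rho e^{2\pi\mathrm i\phi}:\ 0<\rho\le1,\ ((\phi-\log\rho)\bmod1)\notin(0,b)\bigr\}$$
is therefore compact and forward invariant.

Away from the origin, $K_b$ is locally diffeomorphic to a plane, a half-plane or a quadrant, so it is sleek and derivable there. At the origin, its contingent cone is $\mathbb R^2$. Indeed, for $v\neq0$ and small $t$, we have $tv\in K_b$ exactly when $\log t\bmod1$ avoids an open arc of length $b$. This arc depends continuously on $v$ and can be placed anywhere by a choice of $v$.

If $Nb\le1$, then $N$ such arcs cannot cover the circle, so any $N$ directions have arbitrarily small common valid times. By Lemma II.2(a), the product rule holds at every point of $K_b^N$. If $Nb>1$, choose directions whose arcs are equally spaced. These arcs cover the circle, and still do after small perturbations of the directions, so the rule fails at the origin.

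For $b=1/100$, the rule thus holds everywhere with $100$ subsystems and fails when one more is added. By Proposition VI.1, the local and global tangency conditions agree for all upper semicontinuous convex-valued dynamics exactly when $N\le100$. For continuous dynamics they agree for every $N$.

## VIII. Conclusion

The conditions on individual closed sets that guarantee the product rule for every finite number of factors have no weakest member. Their maximal members are indexed by the minimal sets of the shift on $\mathbb N^*$, and their common part is tangential syndeticity. Imposed at every point, each such condition implies sleekness at generic boundary points. With no condition at all, the rule holds outside an $\mathcal H^{n-1}$-null set.

Two questions remain. The first is to classify the maximal conditions when the number of factors is bounded, where Theorem III.2 settles only criteria based on tangential density. The second is whether Theorem V.1 has an analogue for second-order tangent sets.
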